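\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\bF}{\overline{F}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}
\title{Lévy Langevin Monte Carlo: a characterisation of exponential ergodicity and sharp rates in the tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
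Lévy Langevin Monte Carlo samples from a density on $(0,\infty)$ by means of a stochastic differential equation with compound Poisson noise. Behme and Lütke Schwienhorst gave a sufficient condition for its exponential ergodicity when the target is piecewise Lipschitz continuous. We give a necessary and sufficient condition, which consists of two explicit inequalities and applies to every positive density and every jump distribution. If the tail of the jumps is at least $\kappa$ times the tail of the target, we further show that all tail probabilities converge with a uniform relative error of order $e^{-\kappa t}$, and that this rate is optimal. In the same situation the rate of convergence in weighted total variation has a lower bound that depends on $\kappa$ alone.
\end{abstract}

\noindent{\em AMS 2020 Subject Classifications:} primary: 60G51, 60H10, 60J25; secondary: 65C05

\noindent{\em Keywords:} Exponential ergodicity, Heavy tails, Langevin Monte Carlo, Lévy process, Storage process, Volterra equation

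\section{Introduction}

A standard way of sampling from a distribution $\bpi(\dd x)=\pi(x)\dd x$ is to run a Markov process that converges to it. The cost of such a method is governed by the speed of this convergence. The Langevin diffusion, the best known example, needs a differentiable density and is slow if $\bpi$ has heavy tails or distant modes.

\emph{Lévy Langevin Monte Carlo} (LLMC), introduced by Oechsler \cite{Oe} on the basis of \cite{BO}, addresses these problems with jumps. For a target on $(0,\infty)$ it uses the stochastic differential equation (SDE)
\begin{equation}\label{sde}
\dd X_t=\phi(X_t)\dd t+\dd L_t,\qquad \phi(x):=-\frac{1}{\pi(x)}\int_0^x\bF_\mu(x-v)\pi(v)\dd v,
\end{equation}
where $L$ is a compound Poisson process with rate $1$ and jump distribution $\mu$ on $(0,\infty)$, and $\bF_\mu(x):=\mu((x,\infty))$.

Behme and Lütke Schwienhorst \cite[Thm.~2.2]{BL} proved that LLMC can be exponentially ergodic for heavy-tailed targets. They assume that $\pi$ is piecewise Lipschitz continuous, locally bounded away from zero and suitably behaved at the origin, and that $\mu$ has full support and a Lipschitz continuous distribution function. Their central hypothesis is the existence of a function $h$ with $h(x)\to\infty$ as $x\to\infty$, and of constants $c,x_0>0$, such that
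\begin{equation}\label{old}
\sup_{x>0}\int_0^\infty\big(h(x+z)-h(x)\big)\mu(\dd z)<\infty,\qquad h\pi\le c\,h'\,\bF_\mu\quad\text{on }[x_0,\infty).
\end{equation}
The resulting rate is not quantified. Their simulations also suggest that jumps with too light a tail lead to slow convergence.

In this article we determine all pairs $(\pi,\mu)$ for which LLMC is exponentially ergodic, assuming only that $\pi$ is positive. We also give rates that depend on nothing but the ratio of the two tails, and we prove that light-tailed jumps never yield exponential convergence to a heavy-tailed target.

\subsection{Relation to literature}

The closest works are \cite{Oe}, which treats targets with exponential tails, and \cite{BL}. Samplers driven by stable noise are analysed in \cite{HMW,ZZ}. These articles give sufficient conditions for convergence under regularity assumptions on the target.

The solution of \eqref{sde} is also a storage process with release rate $|\phi|$. Sufficient conditions for the exponential ergodicity of storage processes go back to Tuominen and Tweedie \cite{TT} and to Meyn and Tweedie \cite[Thm.~9.1]{MT}. Bre\v{s}ar, Mijatovi\'c and Sandri\'c \cite{BMS} recently extended the latter result to general subordinators and to subgeometric and uniform rates. They also obtained lower bounds under monotonicity and submultiplicativity assumptions. The upper bounds in \cite[Thm.~9.1]{MT} and \cite[Thms.~2.2, 2.3]{BMS} require in particular that
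\begin{equation}\label{mt}
\limsup_{y\to\infty}\int_0^\infty\frac{\bF_\mu(z)}{|\phi(y+z)|}\dd z<1.
\end{equation}
Example \ref{ex:spikes} is exponentially ergodic although both \eqref{old} and \eqref{mt} fail. We are not aware of an earlier necessary and sufficient condition in terms of $\pi$ and $\mu$.

Several of our tools are classical. The Volterra kernel of Section \ref{sec:resolvent} is, up to a change of variables, that of Harrison and Resnick \cite{HR}. The use of stochastic monotonicity, and the link between convergence rates and exponential moments of passage times, follow Lund, Meyn and Tweedie \cite{LMT}. One of our two inequalities resembles the conductance condition of Lawler and Sokal \cite{LS}. The step from an integral bound to exponential decay in Lemma \ref{lem:decay} is in the spirit of Datko's theorem \cite{Da} and of Simon's finite-size criterion \cite{Si}.

\subsection{Outline of this paper}

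Section \ref{sec:main} contains the assumptions, the two theorems and several examples. In Section \ref{sec:proofs} we first prove recurrence properties and identify the invariant distribution. We then show that exponential ergodicity and our two inequalities are each equivalent to the exponential decay of a Volterra resolvent. Section \ref{sec:outlook} lists open questions.

\section{Main results}\label{sec:main}

We write $P_t(x,\cdot)=\PP^x(X_t\in\cdot)$ for the transition kernel of the solution $X$ of \eqref{sde}. For a measurable $f:(0,\infty)\to[1,\infty)$ and a signed measure $\nu$ let $\|\nu\|_f:=\int f\dd|\nu|$, so that $\|\cdot\|_1$ is the total variation norm. The process is \emph{ergodic} if $\|P_t(x,\cdot)-\bpi\|_1\to0$ for all $x>0$. It is \emph{exponentially $f$-ergodic} if there are $C,\gamma>0$ with
\[
\|P_t(x,\cdot)-\bpi\|_f\le Cf(x)e^{-\gamma t},\qquad x>0,\ t\ge0.
\]

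\subsection{Assumptions}\label{sec:ass}

Throughout, $\pi:(0,\infty)\to(0,\infty)$ is a Borel measurable probability density and $\mu$ is a probability measure on $(0,\infty)$. There are no further standing assumptions. In particular, $\pi$ may be nowhere continuous and $\mu$ may be a point mass. Lemma \ref{lem:flow} shows that \eqref{sde} has a unique solution in this generality.

Let $F$ be the distribution function of $\bpi$ and $\bF:=1-F$. Let $Y\sim\bpi$ and $\xi\sim\mu$ be independent, and define for $0<y\le x$
\[
J(y,x):=\PP(Y\le y,\ Y+\xi>x)=\int_0^y\bF_\mu(x-v)\pi(v)\dd v,\qquad J(x):=J(x,x).
\]
Thus $J(y,x)$ is the rate at which the process in equilibrium jumps over $(y,x]$, and $\phi=-J/\pi$. The function $J(x)=\PP(Y+\xi>x)-\bF(x)$ is continuous and strictly positive, and
\begin{equation}\label{Jbounds}
F(x)\bF_\mu(x)\le J(x)\le F(x).
\end{equation}
We fix an arbitrary reference point $a>0$ and set
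\[
T(x):=\int_a^x\frac{\pi(v)}{J(v)}\dd v,\qquad T_\infty:=T(\infty)\in(0,\infty].
\]
Without jumps, the process needs the time $T(x)-T(y)$ to move from $x$ down to $y$.

\subsection{Exponentially fast sampling from heavy-tailed targets}

Our main result is the following characterisation.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:ass}, $\bpi$ is the unique invariant distribution of $X$, and $X$ is ergodic. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $x>0$ there is $\gamma>0$ with $\|P_t(x,\cdot)-\bpi\|_1=O(e^{-\gamma t})$.
\item $X$ is exponentially $f$-ergodic for some $f\ge1$.
\item There are constants $A,B,\lambda>0$ such that for all $a\le y<x$
\begin{align}
\bF_\mu(x-y)&\le A\exp\Big(-\lambda\int_y^x\frac{\pi(v)}{J(v)}\dd v\Big),\tag{A}\label{A}\\
\int_y^x\pi(v)\dd v&\le B\int_y^x\frac{J(y,v)}{J(v)}\,\pi(v)\dd v.\tag{B}\label{B}
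\end{align}
\end{enumerate}
If they hold, then $\|P_t(x,\cdot)-\bpi\|_h$ decays exponentially for every $x>0$ and every non-decreasing $h\ge1$ such that $\bpi(h^p)<\infty$ for some $p>1$.
\end{theorem}

\begin{remark}
Inequality \eqref{A} says that the time the drift needs to undo one jump has an exponential tail, uniformly over take-off points above $a$. Inequality \eqref{B} says that, on average over any interval above $a$, a fixed fraction of the jumps passing a point take off below that interval. Neither can be omitted, see Example \ref{ex:both}. As (i) does not involve $a$, statement (iii) holds for all $a>0$ if it holds for one.
\end{remark}

Recall that $\bpi$ is \emph{subexponential}, written $\bpi\in\mathcal S$, if $\overline{F*F}(x)/\bF(x)\to2$ as $x\to\infty$. This class contains the regularly varying, lognormal and heavy-tailed Weibull distributions. The first part of the next corollary is \cite[Thm.~2.2]{BL} without the regularity and support assumptions on $\pi$ and $\mu$.

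\begin{corollary}\label{cor}
Let the assumptions of Section \ref{sec:ass} hold.
\begin{enumerate}
\item If a locally Lipschitz continuous $h:[0,\infty)\to[1,\infty)$ with $h(x)\to\infty$ satisfies \eqref{old}, the second part almost everywhere, then $X$ is exponentially $h$-ergodic.
\item If $\liminf_{x\to\infty}\PP(Y+\xi>x)/\PP(Y>x)>1$, then \textup{(i)--(iii)} hold. This is the case whenever $\bF=O(\bF_\mu)$.
\item Statements \textup{(i)--(iii)} fail if $\bpi\in\mathcal S$ and $\bF_\mu=o(\bF)$. They also fail if $\mu$ has a finite exponential moment and $\bpi$ has none.
\item The convergence $\sup_{x>0}\|P_t(x,\cdot)-\bpi\|_1\to0$ holds if and only if $T_\infty<\infty$, and it is then exponentially fast.
\end{enumerate}
\end{corollary}

In particular, if $\bpi\in\mathcal S$ and $\bF_\mu/\bF$ has a limit in $[0,\infty]$, then LLMC converges exponentially fast exactly when this limit is not zero. When $\bF=O(\bF_\mu)$, the convergence can be quantified.

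\begin{theorem}\label{thm:rate}
Let the assumptions of Section \ref{sec:ass} hold, and let $\bF_\mu\ge\kappa\bF$ on $(0,\infty)$ for some $\kappa\in(0,1]$.
\begin{enumerate}
\item For all $x,y>0$ and $t\ge0$,
\begin{equation}\label{relative}
1-e^{-\kappa t}\le\frac{\PP^x(X_t>y)}{\bF(y)}\le1+\frac{F(x)}{\bF(x)}\,e^{-\kappa t}.
\end{equation}
\item If moreover $\bpi\in\mathcal S$ and $\bF_\mu(y)/\bF(y)\to\kappa$, then the ratio in \eqref{relative} tends to $1-e^{-\kappa t}$ as $y\to\infty$, for all $x$ and $t$.
\item There are $C_\kappa,\gamma_\kappa>0$, depending only on $\kappa$, such that for every non-decreasing $h\ge1$ with $\bpi(h)<\infty$
\[
\|P_t(x,\cdot)-\bpi\|_h\le C_\kappa\frac{\bpi(h)}{\bF(x)}\,e^{-\gamma_\kappa t},\qquad x>0,\ t\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:rate}$\,$
\begin{enumerate}
\item Started at or below the median, the process reproduces every tail probability up to a relative error $\varepsilon$ at time $\kappa^{-1}\ln(1/\varepsilon)$. The number and position of the modes play no role. The rate is optimal for every $\kappa$, since part 2 applies to $\bF_\mu(x)=\kappa\bF(x)+(1-\kappa)e^{-x}$ with any $\bpi\in\mathcal S$.
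\item Under \eqref{old}, $h$ increases on $[x_0,\infty)$ and $(h(x+1)-h(x))\bF_\mu(1)$ is bounded there, so $h(x)=O(x)$. If also $\bF_\mu=O(\bF)$, then $\pi/\bF=O(h'/h)$, so $\bF$ decays at most polynomially. Hence \eqref{old} never covers a Weibull or lognormal target with jumps of comparable tail, whereas Theorem \ref{thm:rate} does. Part 3 also admits all integrable non-decreasing weights, regardless of their growth.
\end{enumerate}
\end{remark}

\subsection{Examples}

\begin{example}[Infinitely many separated modes]\label{ex:spikes}
Let
\[
\pi(x)=\tfrac12e^{-x}+\sum_{n\ge1}2^{-n-1}\mathbf 1_{[2^n,2^n+1]}(x),
\]
and let $\bF_\mu(z)=1$ for $z<1$ and $\bF_\mu(z)=1/(12z)$ for $z\ge1$. Since $\bF(x)=O(1/x)$, Theorem \ref{thm:rate} applies.

On $[2^n,2^n+1]$ we have $\pi/\bF_\mu\ge6$. The second part of \eqref{old} would thus force $h(2^n+1)\ge e^{6/c}h(2^n)$ for large $n$, which contradicts the first part. Next, for large $n$,
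\[
J(2^n)\le\bF_\mu(2^{n-1}-1)+e^{-2^{n-1}}\le2^{-n-2}.
\]
As $J(v)\le J(2^n)+\bpi((2^n,v])$ for $v\ge2^n$, we get $T(2^n+1)-T(2^n)\ge\ln3>1$. So \eqref{mt} fails as well.
\end{example}

\begin{example}[Both inequalities are needed]\label{ex:both}
Let $\pi(x)=(1+x)^{-2}$. By part 3 of Corollary \ref{cor}, neither of the following choices is exponentially ergodic.
\begin{enumerate}
\item If $\bF_\mu(x)=e^{-x}$, then $J(x)\ge(1-e^{-x})\pi(x)$ because $\pi$ decreases. Hence \eqref{A} holds with $A=1$ and $\lambda=1-e^{-a}$.
\item If $\bF_\mu(x)=(1+x)^{-3/2}$, then $\pi/J\to0$ by \eqref{Jbounds}. For large $a$, the integral in \eqref{mt} is therefore at most $1/2$ for all $y\ge a$. Integrating the identity $J(v)=J(y,v)+\int_y^v\bF_\mu(v-z)\pi(z)\dd z$ against $\pi(v)/J(v)$ over $(y,x)$ gives \eqref{B} with $B=2$.
\end{enumerate}
\end{example}

\begin{example}[Tail domination is not necessary]
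Let $x_n=2^{2^n}$, let $\bF_\mu=1$ on $[0,x_1)$, and let $\bF_\mu=x_n^{-2}$ on $[x_{n-1},x_n)$ for $n\ge2$. Then $\mu$ has finite mean. For the heavy-tailed density $\pi(x)=c\bF_\mu(x)/(1+x)$, part 1 of Corollary \ref{cor} applies with $h(x)=1+x$. Yet $\bF(x_{n-1})/\bF_\mu(x_{n-1})\ge c\ln\frac{1+x_n}{1+x_{n-1}}\to\infty$.
\end{example}

\section{Auxiliary results and proofs}\label{sec:proofs}

We mostly work with the process $Z_t:=T(X_t)$, which decreases at unit speed between jumps. This removes the need for any regularity of $\pi$.

\begin{lemma}[Solution of the SDE]\label{lem:flow}
The map $T:(0,\infty)\to(-\infty,T_\infty)$ is an increasing homeomorphism, and both $T$ and $S:=T^{-1}$ are locally absolutely continuous. For every $x>0$, \eqref{sde} has a pathwise unique solution with $X_0=x$. It follows the flow $u(x,t):=S(T(x)-t)$ between jumps and is a strong Markov process. For fixed $L$, $X_t$ is non-decreasing in $x$.
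\end{lemma}

\begin{proof}
The function $\pi/J$ is positive and locally integrable. By \eqref{Jbounds}, $\int_0^a\pi/J\ge\int_0^a\pi/F=\infty$, so $T(0+)=-\infty$. The substitution $r=T(v)$ gives $\int_{T(y)}^{T(x)}|\phi(S(r))|\dd r=x-y$. Hence $S$ is locally absolutely continuous, and $u(x,\cdot)$ solves $v(t)=x+\int_0^t\phi(v(s))\dd s$.

Any solution $v$ of this equation is absolutely continuous and decreasing. Substitution then yields $T(v(t))-T(x)=\int_0^t v'(s)/|\phi(v(s))|\dd s=-t$, which proves uniqueness. Since $L$ has finitely many jumps on bounded intervals, $X$ is obtained by concatenation, and it inherits the strong Markov property from $L$. Both the flow and the jumps preserve order.
\end{proof}

We write $\EE_r$ for the expectation given $Z_0=r$. The jump kernel of $Z$ is $Qf(r):=\EE f(T(S(r)+\xi))$. For $r\le s<T_\infty$ put
\[
k(r,s):=\bF_\mu(S(s)-S(r)),\qquad b(r,s):=J(S(r),S(s)),\qquad j(s):=J(S(s)).
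\]
Here $k(r,s)$ is the probability that a jump from $r$ lands above $s$. It is non-decreasing in $r$ and non-increasing in $s$. If $f$ is non-decreasing and locally absolutely continuous on $[r,T_\infty)$, Tonelli's theorem gives
\begin{equation}\label{Qk}
Qf(r)-f(r)=\int_r^{T_\infty}k(r,s)f'(s)\dd s.
\end{equation}
Since $\pi(x)\dd x=J(x)\dd T(x)$, the variable $T(Y)$ has density $j$, and
\begin{equation}\label{volterra}
j(s)=b(r,s)+\int_r^sj(v)k(v,s)\dd v.
\end{equation}
In this notation, \eqref{A} and \eqref{B} state that for $0\le r<s<T_\infty$
\begin{equation}\label{AB}
k(r,s)\le Ae^{-\lambda(s-r)}\qquad\text{and}\qquad\int_r^sj(v)\dd v\le B\int_r^sb(r,v)\dd v.
\end{equation}

\subsection{Recurrence}

The jump sizes need not have a density, so we obtain a minorisation from the randomness of the jump time.

\begin{lemma}[Minorisation]\label{lem:small}
Let $x_1\in(0,\infty]$ and $z_0,t>0$. For all $x\le x_1$ and all Borel sets $G\subseteq[T(z_0)-1,T(z_0)]$,
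\[
\PP^x(Z_t\in G)\ge e^{-t}\Leb(G)\;\mu\big(\{z\ge z_0:\ T(x_1+z)\le T(z_0)+t-1\}\big).
\]
If $T(x_1)<\infty$ and $\bF_\mu(z_0)>0$, the last factor is positive for all large $t$.
\end{lemma}

\begin{proof}
Fix $z$ in the set on the right. If the only jump in $[0,t]$ occurs at time $s$ and has size $z$, then
\[
Z_t=g(s):=T(u(x,s)+z)-t+s.
\]
The function $g$ is continuous, $g(0)\le T(z_0)-1$, $g(t)\ge T(z_0)$, and $g(s)-s$ is non-increasing. For $v\in G$ let $\sigma(v):=\min\{s:g(s)=v\}$. If $v<v'$, then $\sigma(v)<\sigma(v')$, and therefore $v'-v\le\sigma(v')-\sigma(v)$. So $g$ is $1$-Lipschitz on $\sigma(G)\subseteq g^{-1}(G)$ and maps this set onto $G$. A $1$-Lipschitz map does not increase outer measure, whence $\Leb(g^{-1}(G))\ge\Leb(G)$.

On the event of exactly one jump, $(s,z)$ has the law $e^{-t}\dd s\,\mu(\dd z)$, and the inequality follows. For the last assertion, note that the factor increases to $\mu([z_0,\infty))$ as $t\to\infty$.
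\end{proof}

Our Lyapunov functions satisfy a drift inequality only almost everywhere, so we derive the usual moment bound directly.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $V:(-\infty,T_\infty)\to[1,\infty)$ be locally absolutely continuous, and suppose that for some $c,d>0$
\begin{equation}\label{drift}
-V'+QV-V\le-cV+d\qquad\text{almost everywhere.}
\end{equation}
Then $\EE_rV(Z_t)\le H_t(r):=e^{-ct}V(r)+\frac dc(1-e^{-ct})$ for all $r$ and $t$.
\end{lemma}

\begin{proof}
By \eqref{drift}, $\frac{\dd}{\dd s}\big(e^{-s}H_{t-s}(r-s)\big)\le-e^{-s}QH_{t-s}(r-s)$ for almost all $s\in(0,t)$. Integration gives
\[
H_t(r)\ge e^{-t}V(r-t)+\int_0^te^{-s}QH_{t-s}(r-s)\dd s.
\]
Let $N_t$ be the number of jumps up to time $t$. Conditioning on the first jump, we obtain $\EE_r[V(Z_t);N_t<n]\le H_t(r)$ by induction on $n$. Now let $n\to\infty$.
\end{proof}

\subsection{The target is the limiting distribution}

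Let $\nu_t$ be the law of $Z_t$, and let $\Theta_s$ be the kernel of the shift $r\mapsto r-s$. Decomposing at the last jump before time $t$ gives
\begin{equation}\label{last}
\nu_t=e^{-t}\nu_0\Theta_t+\int_0^te^{-s}\,\nu_{t-s}Q\Theta_s\dd s.
\end{equation}

\begin{theorem}[Invariance and ergodicity]\label{thm:inv}
The distribution $\bpi$ is invariant and $X$ is ergodic. In particular, there is no other invariant distribution.
\end{theorem}

\begin{proof}
Let $\nu_0$ be the law of $T(Y)$, and extend its density $j$ by zero to $\RR$. The variable $Y+\xi$ has a density and $S$ maps null sets to null sets. So the law $\nu_0Q$ of $T(Y+\xi)$ has a density $q$. For all $r\in\RR$,
\[
j(r)=\PP(T(Y)\le r)-\PP(T(Y+\xi)\le r).
\]
Hence $j$ is absolutely continuous with $j'=j-q$, which yields
\[
j(r)=e^{-t}j(r+t)+\int_0^te^{-s}q(r+s)\dd s.
\]
This means that the constant family $\nu_0$ also satisfies \eqref{last}. Subtracting the two equations shows that $\Delta:=\sup_{s\le t}\|\nu_s-\nu_0\|_1$ satisfies $\Delta\le(1-e^{-t})\Delta$. Thus $\Delta=0$, and $\bpi$ is invariant.

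By Lemma \ref{lem:small} there is a probability measure $\nu$ such that, for every $x$ and all large $n$, $P_n(x,\cdot)$ dominates a positive multiple of $\nu$. The chain $(X_n)$ is therefore $\nu$-irreducible and aperiodic. Such a chain converges in total variation to its invariant distribution $\bpi$ from $\bpi$-almost every starting point \cite[Thm.~4]{RR}. The same holds for $X$, as $\|P_t(x,\cdot)-\bpi\|_1$ is non-increasing in $t$.

Now let $x>0$ be arbitrary, choose $y<x$ from which convergence holds, and put $\tau_y:=\inf\{t:X_t\le y\}$. The stationary chain is mixing, so it visits $(0,y]$ almost surely. The non-decreasing function $v\mapsto\PP^v(\tau_y=\infty)$ thus vanishes almost everywhere, and hence everywhere. There are no negative jumps, so $X_{\tau_y}=y$ under $\PP^x$. The strong Markov property and dominated convergence give convergence from $x$.
\end{proof}

If $h\ge0$ is non-decreasing, then so is $P_th$ by Lemma \ref{lem:flow}. Invariance therefore implies
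\begin{equation}\label{apriori}
\bF(x)\,P_th(x)\le\bpi(P_th)=\bpi(h).
\end{equation}

\subsection{Decay of the resolvent}\label{sec:resolvent}

For $0\le r\le s<T_\infty$ define $k_1:=k$,
\[
k_{n+1}(r,s):=\int_r^sk(r,v)k_n(v,s)\dd v,\qquad R:=\sum_{n\ge1}k_n.
\]
Since $k\le1$, we have $k_n(r,s)\le(s-r)^{n-1}/(n-1)!$ and $R(r,s)\le e^{s-r}$. Moreover,
\begin{equation}\label{res}
R(r,s)-k(r,s)=\int_r^sk(r,v)R(v,s)\dd v=\int_r^sR(r,v)k(v,s)\dd v.
\end{equation}
Put $w_s(v):=1+\int_v^sR(v,v')\dd v'$. Iterating \eqref{volterra}, and then integrating, gives
\begin{equation}\label{jR}
j(s)=b(r,s)+\int_r^sb(r,v)R(v,s)\dd v,\qquad\int_r^sj(v)\dd v=\int_r^sb(r,v)w_s(v)\dd v.
\end{equation}
We will show that each statement of Theorem \ref{thm:main} is equivalent to the following.

\begin{condition}[Exponential decay]\label{condR}
There are $C,\delta>0$ such that $R(r,s)\le Ce^{-\delta(s-r)}$ for all $0\le r\le s<T_\infty$.
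\end{condition}

This condition implies \eqref{A}, because $k\le R$. It also implies \eqref{B}, by \eqref{jR} and $w_s\le1+C/\delta$. The next two lemmas prove the converse. The first one removes the weight $b$ from \eqref{B} by a maximum principle.

\begin{lemma}[Integral bound]\label{lem:max}
If \eqref{B} holds, then $\int_r^sw_s(v)\dd v\le B(s-r)$ for all $0\le r<s<T_\infty$.
\end{lemma}

\begin{proof}
Fix $s$ and let $D(r):=\int_r^s(w_s(v)-B)\dd v$ for $r\in[0,s]$. Let $r_*$ be the largest point at which this continuous function attains its maximum, and suppose that $r_*<s$. Put $\zeta:=T(Y)$ and $\zeta':=T(Y+\xi)$, so that $b(r,v)=\PP(\zeta\le r,\ \zeta'>v)$. By \eqref{AB}, \eqref{jR} and Fubini's theorem,
\[
0\ge\int_{r_*}^sb(r_*,v)\big(w_s(v)-B\big)\dd v=\EE\big[D(r_*)-D(\zeta'\wedge s);\ \zeta\le r_*<\zeta'\big].
\]
The event on the right has probability $j(r_*)>0$. On it the integrand is strictly positive, by the choice of $r_*$. This contradiction shows that $r_*=s$, so $D\le D(s)=0$.
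\end{proof}

\begin{lemma}[From the integral bound to decay]\label{lem:decay}
If \eqref{A} and \eqref{B} hold, then Condition \ref{condR} holds with constants that depend only on $A$, $B$ and $\lambda$.
\end{lemma}

\begin{proof}
We may assume that $A\ge1$. For $\bm v=(v_1,\dots,v_n)$ write $k[\bm v]:=\prod_{i<n}k(v_i,v_{i+1})$, and let $\Sigma_n(r,s):=\{\bm v:r<v_1<\dots<v_n<s\}$. Lemma \ref{lem:max} states that
\begin{equation}\label{paths}
\sum_{n\ge1}\int_{\Sigma_n(r,s)}k[\bm v]\dd\bm v\le B(s-r).
\end{equation}
For $0\le r\le s<T_\infty$ define
\[
M(r,s):=e^{-\lambda(s-r)}+A\sum_{n\ge1}\int_{\Sigma_n(r,s)}e^{-\lambda(v_1-r)}\,k[\bm v]\,e^{-\lambda(s-v_n)}\dd\bm v.
\]
Applying \eqref{A} to the first and last factor in each term of $R$ gives $R\le AM$. From $k\le1$ we get $M(r,s)\le Ae^{s-r}$.

We claim that
\begin{equation}\label{submult}
M(r,s)\le M(r,c)\,M(c,s),\qquad r<c<s.
\end{equation}
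Regard $e^{-\lambda(s-r)}$ as the weight of the empty configuration, and split each configuration $\bm v$ into its points below $c$ and its points above $c$. If one part is empty, the product of the weights of the parts equals the weight of $\bm v$. Otherwise $v_i<c<v_{i+1}$ for some $i$, up to a null set. The product is then the weight of $\bm v$ with $k(v_i,v_{i+1})$ replaced by $Ae^{-\lambda(v_{i+1}-v_i)}$, which is at least as large by \eqref{A}. This proves \eqref{submult}.

Integrating out the two end points and using \eqref{paths}, we find
\begin{equation}\label{Mint}
\iint_{r<r'<s'<s}M(r',s')\dd r'\dd s'\le K(s-r),\qquad K:=\frac1\lambda+\frac{AB}{\lambda^2}.
\end{equation}
Let $\ell:=2eK$ and $n:=\lfloor(s-r)/\ell\rfloor$, and suppose that $n\ge1$. For $1\le i\le n$ let $U_i$ be independent and uniformly distributed on $(r+(i-1)\ell,r+i\ell)$. Applying \eqref{Mint} to an interval of length $2\ell$ gives
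\[
\EE M(U_i,U_{i+1})\le 2K/\ell=e^{-1}.
\]
By \eqref{submult} and Jensen's inequality,
\begin{align*}
\ln M(r,s)&\le\EE\ln M(r,U_1)+\sum_{i=1}^{n-1}\EE\ln M(U_i,U_{i+1})+\EE\ln M(U_n,s)\\
&\le2\ln A+3\ell-(n-1).
\end{align*}
The last bound also holds for $n=0$, since then $M(r,s)\le Ae^\ell$. Hence $R(r,s)\le A^3e^{3\ell+2}e^{-(s-r)/\ell}$.
\end{proof}

The next lemma provides a simple way to verify both inequalities.

\begin{lemma}[A sufficient condition]\label{lem:cheeger}
Suppose that $J\ge c\bF$ on $[a,\infty)$ for some $c\in(0,1]$. Then \eqref{A} and \eqref{B} hold with $A=e$, $\lambda=c/2$ and $B=2+4/c$.
\end{lemma}

\begin{proof}
Let $a\le y<x$. For \eqref{A} we may assume that $p:=\bF_\mu(x-y)>0$. For $v\in(y,x)$ we have $J(v)\ge p\,\bpi((y,v])$ and $J(v)\ge c\,\bpi((v,x])$. We average these bounds and substitute $\theta=\bpi((y,v])/\bpi((y,x])$ to obtain
\[
T(x)-T(y)\le\frac2c\int_0^1\frac{\dd\theta}{p\theta+1-\theta}\le\frac2c\Big(1+\ln\frac1p\Big).
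\]
This is \eqref{A}.

For \eqref{B}, let $0\le r<s<T_\infty$, $r':=s\wedge(r+\frac12)$ and $\beta:=\int_r^{r'}b(r,v)\dd v$. By \eqref{volterra},
\[
j(v)\le b(r,v)+\int_r^{r'}j(v')\dd v',\qquad r\le v\le r'.
\]
Integration gives $\int_r^{r'}j\le2\beta$. If $r'<s$, then $b(r,r')\le2\beta$, since $b(r,\cdot)$ is non-increasing. It follows that $j(r')\le4\beta$ and $\int_{r'}^sj\le\bF(S(r'))\le4\beta/c$. Adding the two estimates proves \eqref{B}.
\end{proof}

\subsection{Ergodicity}

We use Harris' theorem in the form of \cite[Thms.~1.2, 1.3]{HM}. Let $P$ be a Markov kernel and let $V\ge1$ satisfy $PV\le\varrho V+K$ with $\varrho\in(0,1)$. Suppose that $P(x,\cdot)\ge\alpha\nu$ on $\{V\le K'\}$ for some $K'>2K/(1-\varrho)$, some $\alpha>0$ and a probability measure $\nu$. Then $P$ has a unique invariant distribution $\nu_*$, and
\[
\|P^n(x,\cdot)-\nu_*\|_V\le C V(x)\beta^n,
\]
where $C$ and $\beta<1$ depend only on $\varrho$, $K$, $K'$ and $\alpha$.

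\begin{lemma}[Lyapunov criterion]\label{lem:harris}
Let $V$ be as in Lemma \ref{lem:moment}. If $T_\infty=\infty$, assume also that $V(r)\to\infty$ as $r\to\infty$. Then $X$ is exponentially $(V\circ T)$-ergodic. The constants depend only on $c$, $d$, and on numbers $t_0,\alpha>0$ such that $P_{t_0}$ has a minorisation of mass $\alpha$ on $\{V\circ T\le3d/c\}$.
\end{lemma}

\begin{proof}
The function $T$ is bounded above on this level set, so $t_0$ and $\alpha$ exist by Lemma \ref{lem:small}. By Lemma \ref{lem:moment}, Harris' theorem applies to $P_{t_0}$ with $\varrho=e^{-ct_0}$, $K=(1-\varrho)d/c$ and $K'=3d/c$. Theorem \ref{thm:inv} gives $\nu_*=\bpi$. The bound extends to all times because $P_s(V\circ T)\le(1+d/c)\,V\circ T$.
\end{proof}

\begin{lemma}[Sufficiency]\label{lem:suff}
Let Condition \ref{condR} hold and put $W:=1+C/\delta$. There is $\varepsilon_0>0$, depending only on $C$ and $\delta$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is a locally absolutely continuous $V$ with $e^{\varepsilon r^+}\le V(r)\le e^{\varepsilon Wr^+}$ that satisfies \eqref{drift} with $c=\varepsilon/2$ and $d=\varepsilon W$.
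\end{lemma}

\begin{proof}
For $r\ge0$ let $w(r):=1+\int_r^{T_\infty}R(r,s)\dd s\in[1,W]$. Put $m(r):=\int_0^{r^+}w(v)\dd v$ and $V:=e^{\varepsilon m}$.

Fix $r\ge0$ and let $D:=m(T(S(r)+\xi))-m(r)\ge0$. By \eqref{Qk} and \eqref{res},
\[
\EE D=\int_r^{T_\infty}k(r,s)w(s)\dd s=w(r)-1.
\]
Since $k\le R$ and $m$ is $W$-Lipschitz, $\PP(D>v)\le Ce^{-\delta v/W}$. Hence $\EE[D^2e^{\delta D/(2W)}]\le C_1$ for some $C_1>0$ that depends only on $C$ and $\delta$. Let $\varepsilon\le\varepsilon_0:=\min\{\delta/(2W),1/C_1\}$. The inequality $e^v\le1+v+v^2e^v/2$ for $v\ge0$ gives
\[
\frac{QV(r)}{V(r)}-1\le\varepsilon(w(r)-1)+\frac{C_1\varepsilon^2}2\le\varepsilon w(r)-\frac\varepsilon2.
\]
As $V'=\varepsilon wV$ almost everywhere on $(0,T_\infty)$, \eqref{drift} holds there. For $r<0$ we have $V(r)=1$, $V'(r)=0$ and $QV(r)-1\le QV(0)-1\le\varepsilon W-\varepsilon/2$.
\end{proof}

\begin{lemma}[Necessity]\label{lem:nec}
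Statement \textup{(i)} of Theorem \ref{thm:main} implies Condition \ref{condR}.
\end{lemma}

\begin{proof}
\emph{Step 1: an exponential moment.} Let $\tau:=\inf\{t:X_t\le a\}$ and fix $x_1>a$. For $p>0$ put
\[
G_x(p):=p\int_0^\infty e^{-pt}\,\PP^x(X_t\le a)\dd t.
\]
By (i), $G_x$ extends holomorphically to a neighbourhood of $0$, with $G_x(0)=F(a)>0$. There are no negative jumps, so the strong Markov property gives $G_{x_1}(p)=\EE^{x_1}[e^{-p\tau}]\,G_a(p)$. The Laplace transform of $\tau$ thus extends holomorphically to a neighbourhood of $0$, with value $1$ at $0$. Hence $\tau$ is finite almost surely. By monotone convergence, the Taylor coefficients at $0$ are $(-1)^n\EE^{x_1}[\tau^n]/n!$. It follows that $\EE^{x_1}e^{\delta\tau}<\infty$ for some $\delta>0$.

Choose $z_0>0$ with $\bF_\mu(z_0)>0$, and let $0<\eta<T(x_1)$. With positive probability the first $n$ jumps occur before time $\eta$, hence before $\tau$, and all exceed $z_0$. The position after them is then at least the $n$-th iterate of $v\mapsto u(v,\eta)+z_0$ at $x_1$, which tends to $x_1+nz_0$ as $\eta\to0$. So from $x_1$ every level is exceeded before $\tau$ with positive probability. By monotonicity and the strong Markov property, the non-decreasing function
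\[
V(r):=\EE_re^{\delta\tau},\qquad0\le r<T_\infty,
\]
is finite.

\emph{Step 2: an integral estimate.} Conditioning on the first jump gives
\[
V(r)=e^{(\delta-1)r}\Big(1+\int_0^re^{(1-\delta)v}\,QV(v)\dd v\Big).
\]
So $V$ is locally absolutely continuous on $[0,T_\infty)$, and $g:=\delta V+QV-V$ is a version of $V'$. By \eqref{Qk},
\[
g(r)=\delta V(r)+\int_r^{T_\infty}k(r,s)g(s)\dd s.
\]
Iteration yields $g(r)\ge\delta\int_r^{T_\infty}R(r,s)V(s)\dd s$. Also $g\ge\delta V$, so $V(s)\ge V(c)e^{\delta(s-c)}$ for $s\ge c$. Inserting both bounds into $V(c)\ge\int_0^cg(v)\dd v$ and dividing by $\delta V(c)$, we obtain
\begin{equation}\label{hardy}
\int_0^c\int_c^{T_\infty}R(v,v')\,e^{\delta(v'-c)}\dd v'\dd v\le\frac1\delta,\qquad0<c<T_\infty.
\end{equation}

\emph{Step 3: the pointwise estimate.} For $r\le v\le s$, \eqref{res} and the monotonicity of $k\le1$ give
\[
R(r,s)\le R(v,s)+\int_r^vR(v',s)\dd v',\qquad R(r,s)\le R(r,v)+\int_v^sR(r,v')\dd v'.
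\]
Let $s-r\ge2$. We average the first inequality over $v\in[r,r+1]$, and then use the second one averaged over $v\in[s-1,s]$. With \eqref{hardy} for $c=r+1$ this gives
\[
R(r,s)\le4\int_r^{r+1}\int_{s-1}^sR(v,v')\dd v'\dd v\le\frac4\delta\,e^{-\delta(s-r-2)}.
\]
For $s-r<2$ we have $R(r,s)\le e^2$.
\end{proof}

We can now prove the results of Section \ref{sec:main}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion is Theorem \ref{thm:inv}. By Lemma \ref{lem:nec}, (i) implies Condition \ref{condR}. By Lemmas \ref{lem:suff} and \ref{lem:harris}, Condition \ref{condR} implies (ii), and (ii) clearly implies (i). Condition \ref{condR} is equivalent to (iii) by Lemma \ref{lem:decay} and the observation following that condition.

For the last assertion, Hölder's inequality and \eqref{apriori} give
\[
\|P_t(x,\cdot)-\bpi\|_h\le\Big(\frac{2\bpi(h^p)}{\bF(x)}\Big)^{1/p}\|P_t(x,\cdot)-\bpi\|_1^{1-1/p}.\qedhere
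\]
\end{proof}

The remaining proofs use a standard property of subexponential distributions, see \cite[Chapter~3]{FKZ}. If $\bpi\in\mathcal S$ and $G_1,G_2$ are distribution functions on $[0,\infty)$, then
\begin{equation}\label{subexp}
\overline G_i/\bF\to c_i\in[0,\infty)\ \text{ for }i=1,2\qquad\Longrightarrow\qquad\overline{G_1*G_2}/\bF\to c_1+c_2.
\end{equation}
If only $\limsup\overline G_i/\bF\le c_i$, then $\limsup\overline{G_1*G_2}/\bF\le c_1+c_2$. This follows on replacing $\overline G_i$ by the larger tail $\overline G_i\vee(1\wedge c_i\bF)$.

\begin{proof}[Proof of Corollary \ref{cor}]
1. Take $a=x_0$ and $V(r):=h(S(r^+))$. This function is non-decreasing and locally absolutely continuous. By the first part of \eqref{old}, $QV-V$ is bounded above on $[0,T_\infty)$, and by monotonicity also on $(-\infty,0)$. By the second part and \eqref{Jbounds},
\[
V'=(h'J/\pi)\circ S\ge c^{-1}F(a)V\qquad\text{almost everywhere on }(0,T_\infty).
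\]
As $V$ is constant on $(-\infty,0]$, it satisfies an inequality of the form \eqref{drift}. Now apply Lemma \ref{lem:harris}, noting that $h$ and $V\circ T=h(\cdot\vee a)$ are bounded by constant multiples of each other.

2. The hypothesis says that $\liminf J/\bF>0$. Since $J$ is continuous and positive, Lemma \ref{lem:cheeger} applies. If $\bF=O(\bF_\mu)$, the hypothesis follows from \eqref{Jbounds}.

3. Assume that (i), and thus Condition \ref{condR}, holds. Since $b(0,v)\le k(0,v)$, \eqref{jR} and \eqref{res} give $j(s)\le R(0,s)\le Ce^{-\delta s}$. Hence $\bF(x)\le C\delta^{-1}e^{-\delta T(x)}$ for $x\ge a$, that is, $T=O(\ln(1/\bF))$. If $\bpi\in\mathcal S$ and $\bF_\mu=o(\bF)$, then $J=o(\bF)$ by \eqref{subexp}. This gives $T/\ln(1/\bF)\to\infty$, a contradiction.

Next, since $X_t\le X_0+L_t$, statement (i) for $x=1$ gives
\[
\bF(1+\beta t)\le\PP(L_t>\beta t)+O(e^{-\gamma t})
\]
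for every $\beta>0$. If $\EE e^{\theta\xi}<\infty$ for some $\theta>0$, then $\PP(L_t>\beta t)\le\exp(t(\EE e^{\theta\xi}-1-\theta\beta))$. Taking $\beta$ large shows that $\bpi$ has an exponential moment.

4. If $T_\infty<\infty$, apply Lemma \ref{lem:harris} with $V=1$. If $T_\infty=\infty$, then $X_t\ge u(x,t)\to\infty$ as $x\to\infty$, so the supremum equals $2$ for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
1. Generate the jump sizes as $\inf\{z:\bF_\mu(z)\le U\}$ from independent uniform variables $U$ on $(0,1)$. Call a jump large if $U\le\kappa$. The time $\sigma$ of the first large jump is exponentially distributed with rate $\kappa$. Its size $\xi^*$ is independent of $\sigma$, and
\[
\PP(\xi^*>z)=1\wedge\big(\bF_\mu(z)/\kappa\big)\ge\bF(z).
\]
Let $h\ge0$ be non-decreasing with $\bpi(h)<\infty$. Since $X_\sigma\ge\xi^*$, the strong Markov property, monotonicity and invariance give, for every $x>0$,
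\begin{equation}\label{lower}
P_th(x)\ge\EE\big[P_{t-\sigma}h(\xi^*);\ \sigma\le t\big]\ge(1-e^{-\kappa t})\,\bpi(h).
\end{equation}
Using \eqref{lower} on $(0,x]$ and monotonicity on $(x,\infty)$, we get
\[
\bpi(h)=\bpi(P_th)\ge F(x)(1-e^{-\kappa t})\,\bpi(h)+\bF(x)P_th(x).
\]
For $h=\mathbf 1_{(y,\infty)}$ these two inequalities are \eqref{relative}.

2. By \eqref{subexp}, $J/\bF\to\kappa$, so $T_\infty=\infty$. Put $y_s:=S(T(y)+s)$. As $y\to\infty$,
\[
\ln\frac{\bF(y)}{\bF(y_s)}=\int_y^{y_s}\frac{J}{\bF}\dd T\to\kappa s.
\]
Fix $x$ and let $\psi(t):=\limsup_{y\to\infty}\PP^x(X_t>y)/\bF(y)$, which is bounded by \eqref{apriori}. For $y>x$, and with $\xi$ independent of $X$, \eqref{last} reads
\[
\PP^x(X_t>y)=\int_0^te^{-s}\,\PP^x(X_{t-s}+\xi>y_s)\dd s.
\]
By \eqref{apriori}, the probability under the integral is at most $\PP(Y+\xi>y)/\bF(x)=O(\bF(y))$. The reverse Fatou lemma and the $\limsup$ form of \eqref{subexp} therefore yield
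\[
\psi(t)\le\int_0^te^{-(1+\kappa)s}\big(\psi(t-s)+\kappa\big)\dd s.
\]
The function $1-e^{-\kappa t}$ satisfies this relation with equality. Hence $\Delta:=\sup_t(\psi(t)-1+e^{-\kappa t})^+$ obeys $\Delta\le\Delta/(1+\kappa)$, so $\Delta=0$. Together with \eqref{relative} this proves the claim.

3. Let $a$ be the median of $\bpi$. By \eqref{Jbounds}, $J\ge\frac\kappa2\bF$ on $[a,\infty)$, and thus $T^+\le\frac2\kappa\ln(1/\bF)$. By Lemmas \ref{lem:cheeger} and \ref{lem:decay}, Condition \ref{condR} holds with constants that depend only on $\kappa$. Take $V$ from Lemma \ref{lem:suff} with $\varepsilon:=\varepsilon_0\wedge\frac{\kappa}{2W}$. Then $V\circ T\le1/\bF$.

The level set in Lemma \ref{lem:harris} is $\{V\circ T\le6W\}$. It is contained in $\{T\le r_1\}$, where $r_1:=\varepsilon^{-1}\ln(6W)$. Apply Lemma \ref{lem:small} with $z_0=a$ and $x_1:=\sup\{x:T(x)\le r_1\}\in[a,\infty]$. We have $\bF_\mu(a)\ge\kappa/2$, and \eqref{A} holds with $A=e$ and $\lambda=\kappa/4$. So for $t\ge r_1+1$ the last factor in that lemma is at least
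\[
\frac\kappa2-\exp\Big(1-\frac\kappa4(t-1-r_1)\Big).
\]
This includes the case $x_1=\infty$, in which $T_\infty\le r_1$. The bound is at least $\kappa/4$ at some time $t_0$ that depends only on $\kappa$. Lemma \ref{lem:harris} now gives
\[
\|P_t(x,\cdot)-\bpi\|_1\le C'e^{-\gamma't}/\bF(x)
\]
with $C',\gamma'>0$ depending only on $\kappa$.

Finally, let $h$ be as in the statement. By \eqref{lower}, the non-decreasing function $h_t:=P_th-(1-e^{-\kappa t})\bpi(h)$ is non-negative, and $\bpi(h_t)=e^{-\kappa t}\bpi(h)$. With $\nu:=P_t(x,\cdot)-\bpi$ and \eqref{apriori} we conclude that
\begin{align*}
\|P_{2t}(x,\cdot)-\bpi\|_h\le\int P_th\dd|\nu|&\le\bpi(h)\|\nu\|_1+P_th_t(x)+\bpi(h_t)\\
&\le\frac{\bpi(h)}{\bF(x)}\big(C'e^{-\gamma't}+2e^{-\kappa t}\big).\qedhere
\end{align*}
\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

On the half-line, LLMC with compound Poisson noise converges for every positive target density and every jump distribution. It converges exponentially fast precisely when \eqref{A} and \eqref{B} hold. To tune the method it suffices to bound $\bF_\mu/\bF$ from below by some $\kappa>0$, and this number is then a rate of convergence for all tail probabilities at once.

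Some questions remain. The rate in \eqref{relative} is optimal, but we have not optimised the total variation rate $\gamma_\kappa$, and we do not know whether it can be taken proportional to $\kappa$. Our results concern the exact process, so the error caused by evaluating $\phi$ and its flow numerically still has to be analysed. Lastly, the proofs rely on the order of the half-line and on the absence of negative jumps, and a criterion for multivariate targets will need other arguments.

\end{document}
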